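# Reduced Minors and $H^\infty$ Stabilizability of Rational $n$-D Systems with Boundary Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

A rational $n$-D plant is structurally stabilizable exactly when its reduced minors have no common zero in the closed unit polydisc. When there are common zeros on the boundary, this test does not decide whether feedback can achieve finite $\ell^2$-gain. We settle that question for causal rational plants with any number of variables, inputs and outputs. If $a$ is the vector of reduced minors, the plant is stabilizable over $H^\infty(\mathbb D^n)$ if and only if, for some constant $\kappa$,
$$(1-|z_k|)\,|\partial a/\partial z_k|\le\kappa\,|a|\qquad\text{on }\mathbb D^n,\quad k=1,\dots,n.$$
The condition is decidable when the coefficients are algebraic. It is equivalent to the existence of a doubly coprime factorization, and to the uniform stabilizability of the 1-D slices of the plant. The controller may have to be irrational. For $n=2$ we determine exactly when a rational controller exists.

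## Keywords

Multidimensional systems, Feedback stabilization, Factorization approach, Reduced minors, Nonessential singularities of the second kind

## 1. Introduction

The subject of this paper is the input-output stabilization of multidimensional systems by the factorization approach.

In that approach one first chooses a ring of stable causal transfer functions [23]. For $n$-D systems the usual choice, going back to Guiver and Bose [10], is the ring of rational functions without poles in the closed unit polydisc. This is called structural stability. Sule [21] and Lin [15] characterized structural stabilizability by the reduced minors, and Quadrat [19] showed that it implies the existence of a doubly coprime factorization. A survey is given in [3].

Structural stability is stronger than input-output stability. Goodman [9] showed that a 2-D filter can be stable although its numerator and denominator vanish together on the torus. Such points are called nonessential singularities of the second kind. Boundedness near them has been studied by Knese [12], by Bickel, Knese, Pascoe and Sola [5, 6], and by Kollár [13]. These works concern the stability of a given system, not its stabilizability.

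The causal systems of finite $\ell^2$-gain form the ring $H^\infty(\mathbb D^n)$. For $n=1$, Smith [20] proved that stabilizable plants over this ring have coprime factorizations, and coprimeness can be tested by the corona theorem. Treil and Wick [22] gave curvature conditions for the related problem of finding bounded analytic projections in the disc. For $n\ge2$, a recent preprint of Pan, Wang and Yu [18] gives counterexamples to the corona theorem. Moreover, a plant with boundary singularities comes with no evident candidate for a coprime fraction.

Over a general ring a stabilizable plant need not have a coprime fraction at all [1]. The coordinate-free theory of Sule [21] and of Mori and Abe [17] avoids such fractions. Within it, Mori [16] proved that a causal plant is stabilizable if and only if its full-size minor ideal is projective. This applies to $H^\infty(\mathbb D^n)$, but it does not say for which plants the ideal is projective.

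We have two aims. The first is to answer that question for every causal rational plant and every $n$ (Theorem 5.2). The answer is one differential inequality on the reduced minors, whose best constant also bounds the optimal closed-loop gain from both sides. The second is to determine, for $n=2$, when the controller can be rational (Theorem 6.2). For instance,
$$\frac{(1-z_1)^q}{1-z_1z_2},\qquad q=1,2,\dots,$$
is never structurally stabilizable and is always stabilizable over $H^\infty(\mathbb D^2)$. It has a rational stabilizing controller exactly when $q$ is even. To our knowledge, no explicit criterion was known for either problem, even for scalar 2-D plants.

The first proof uses Berndtsson's division formula [4] in Andersson's formulation [2]. Its main new step is Proposition 5.4, which multiplies the minors by an auxiliary polynomial vector so that the formula localizes on a single polydisc around each point. Polydiscs fitted to Taylor coefficients are familiar from work on domains of finite type [7].

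Section 2 sets up the problem and Section 3 collects the earlier results that we need. Section 4 introduces the growth index of the reduced minors. Section 5 proves the stabilizability criterion, and Section 6 treats rational controllers.

## 2. Preliminaries

### 2.1. Notations

**Rings.** Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. We write $\mathcal A$ for the ring of bounded holomorphic functions on $\mathbb D^n$ and $\mathcal F$ for its field of fractions. If the plant has real coefficients, $\mathcal A$ may instead be the subring of functions with real Taylor coefficients. All results hold in both cases. A transfer matrix is *causal* if its entries have the form $f/h$ with $f,h\in\mathcal A$ and $h(0)\neq0$. A *causal rational plant* is a matrix of rational functions whose denominators do not vanish at $0$.

**Vectors and matrices.** Vectors carry the Euclidean norm and matrices the operator norm. Thus $|f\otimes h|=|f||h|$. The product $f\cdot h=\sum f_jh_j$ is bilinear. The identity matrix is $E$.

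A polynomial vector has *degree at most $d$* if this holds in each variable separately. We always take $d\ge1$. We write $\partial_k=\partial/\partial z_k$ and $f_\beta=\partial^\beta f/\beta!$. For $z\in\mathbb D^n$ we put $\delta_k(z)=1-|z_k|$ and $\delta(z)=(\delta_1(z),\dots,\delta_n(z))$. Inequalities and maxima of real $n$-tuples are taken coordinatewise.

### 2.2. Feedback Stabilization Problem

Let $P$ be a rational $p\times m$ plant. A point is *regular* if the least common denominator of $P$ does not vanish there.

**Definition 2.1.** A controller $C\in\mathcal F^{m\times p}$ *stabilizes* $P$ if $\det(E+CP)\ne0$ and
$$\Pi(P,C)=\begin{bmatrix}P\\E\end{bmatrix}(E+CP)^{-1}\begin{bmatrix}C&E\end{bmatrix}$$
is a matrix over $\mathcal A$. The *optimal gain* $\gamma(P)$ is the infimum of $\|\Pi(P,C)\|_\infty$ over all stabilizing controllers. It is $\infty$ if there are none.

The blocks of $\Pi(P,C)$ differ from those of the closed-loop matrix $H(P,C)$ of [16] only by signs and an identity matrix, so this is the usual internal stability. For $n=1$, $1/\gamma(P)$ is the optimal robustness margin in the gap metric [8].

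A *doubly coprime factorization* of $P$ is a matrix $V\in GL_{p+m}(\mathcal A)$ such that the first $m$ columns $[N_0^t\ \ D_0^t]^t$ of $V$ and the last $p$ rows $[\widetilde D\ \ {-\widetilde N}]$ of $V^{-1}$ satisfy $P=N_0D_0^{-1}=\widetilde D^{-1}\widetilde N$.

A *slice* of $P$ is a 1-D plant obtained by fixing all variables but one in $\mathbb D$, provided that the resulting disc contains a regular point. Slices are considered over the complex ring $H^\infty(\mathbb D)$. Let $\gamma_1(P)$ be the supremum of their optimal gains.

**Lemma 2.2.** *Let $P$ be a causal rational plant, and let $\Pi$ be a matrix over $\mathcal A$ with*
$$\Pi\begin{bmatrix}P\\E\end{bmatrix}=\begin{bmatrix}P\\E\end{bmatrix},\qquad \begin{bmatrix}E&-P\end{bmatrix}\Pi=0.\tag{2.1}$$
*Then $\Pi$ is a uniform limit of matrices $\Pi(P,C)$ with $C$ causal and stabilizing. If $\Pi$ is rational, these controllers can be taken rational. Furthermore, $\gamma_1(P)\le\gamma(P)$.*

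*Proof.* Equations (2.1) say that $\Pi$ is a projection onto the graph of $P$ at each regular point. Put
$$\Pi^0=\begin{bmatrix}0&P(0)\\0&E\end{bmatrix},\qquad \Pi_\varepsilon=\Pi+\varepsilon\,\Pi\,\Pi^0(E-\Pi).$$
Then $\Pi_\varepsilon$ satisfies (2.1), and $\Pi_1(0)=\Pi^0$. Let $[Y\ \ X]$ be the last $m$ rows of $\Pi_\varepsilon$. The determinant of $X(0)$ is a polynomial in $\varepsilon$ that equals $1$ at $\varepsilon=1$, so it is nonzero for small $\varepsilon>0$. Since $YP+X=E$, the causal controller $C=X^{-1}Y$ has $\Pi(P,C)=\Pi_\varepsilon$.

For the last assertion, restrict any stable $\Pi(P,C)$ to a slice. Then repeat the argument with a regular point of the slice in place of $0$. ∎

## 3. Previous Results

### 3.1. Feedback Stabilizability in terms of Minors

Write $P=ND^{-1}$ with polynomial matrices, and put $T=[N^t\ \ D^t]^t$. For an $m$-element subset $I$ of $\{1,\dots,p+m\}$, let $\Delta_I$ be the matrix that selects the rows in $I$. Put $t_I=\det(\Delta_IT)$, and let $t_0$ be the greatest common divisor of these polynomials.

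The *reduced minors* are $a_I=t_I/t_0$. The vector $a=(a_I)$ is determined by $P$ up to a constant factor, and its zero set has codimension at least two. The *full-size minor ideal* is $\mathfrak t=\sum_I t_I\mathcal A$.

**Theorem 3.1** ([21, 15]). *A causal rational plant is structurally stabilizable if and only if $a$ has no zero in $\overline{\mathbb D}^n$.*

**Theorem 3.2** ([16, Theorem 5.2]). *A causal plant is stabilizable over $\mathcal A$ if and only if $\mathfrak t$ is projective.*

### 3.2. Tools from Complex Analysis

Fix $z\in\mathbb C^n$. On forms in $\zeta$ let $\nabla=\iota-\bar\partial$, where $\iota$ is contraction with $2\pi i\sum(\zeta_k-z_k)\,\partial/\partial\zeta_k$. This is an antiderivation with $\nabla^2=0$.

**Proposition 3.3** ([2]; cf. [4]). *Let $W=W_{0,0}+\dots+W_{n,n}$ be a compactly supported $C^1$ form, where the subscripts denote bidegree. If $\nabla W=0$, then $\int W_{n,n}=W_{0,0}(z)$.*

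Only $C^1$ regularity is needed here. The full Bochner–Martinelli form $u$ satisfies $\nabla u=1$ away from $z$. Hence $W_{n,n}=-d(u\wedge W)_{n,n-1}$ there, and Stokes' theorem gives the formula.

The next two results are used only in Section 6.

**Proposition 3.4** ([14]).

(i) *For a holomorphic germ $F$ and a vector $f$ of holomorphic germs, $|F|=O(|f|)$ if and only if $F$ vanishes to at least the order of $f$ along every holomorphic arc through the base point.*

(ii) *Let $F$ and $f$ be polynomial, with $|F|=O(|f|)$ near every point of $\mathbb C^n$. Let $\mathfrak f$ be the polynomial ideal generated by the entries of $f$. Then $F^r=\sum_{j=1}^re_jF^{r-j}$ for some $r\ge1$ and $e_j\in\mathfrak f^{\,j}$.*

Part (ii) is the polynomial form of the analytic criterion for integral dependence. It follows from the local statement by faithful flatness.

**Proposition 3.5** ([12, 5]). *Let $Q(x,y)$ be a polynomial with no zero in $\{\operatorname{Im}x>0,\ \operatorname{Im}y>0\}$. Suppose that the origin is an isolated zero of $Q$ in the closure of this set. Then every Puiseux root of $Q$ through the origin has the form*
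$$y=c_1x+c_2x^2+\dots+c_{2L}x^{2L}+(\text{terms of higher order}),\tag{3.1}$$
*where $L\ge1$ is an integer, $c_1<0$, the coefficients $c_2,\dots,c_{2L-1}$ are real, and $\operatorname{Im}c_{2L}<0$.*

## 4. Growth Index of the Reduced Minors

**Definition 4.1.** The *growth index* $\kappa(a)$ of a nonzero polynomial vector $a$ is the least $\kappa\ge0$ such that
$$\delta_k(z)\,|\partial_ka(z)|\le\kappa\,|a(z)|\qquad(z\in\mathbb D^n,\ 1\le k\le n).\tag{4.1}$$
It is $\infty$ if there is no such number.

The index is finite if $a$ has no zero in $\overline{\mathbb D}^n$. It is at most $d$ if every entry of $a$ has degree at most $d$ and no zero in $\mathbb D^n$, as one sees from the logarithmic derivatives.

In Sections 4 and 5, whenever $a$ has degree at most $d$ and $\kappa=\kappa(a)<\infty$, we write $X\lesssim Y$ to mean
$$X\le K(1+\kappa)^K\,Y\quad\text{with $K$ depending only on $n$ and $d$.}$$

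For a polynomial vector $f$ and a positive $n$-tuple $r$, put
$$M_f(z,r)=\max_\beta|f_\beta(z)|\,r^\beta .$$
If $f$ has degree at most $\ell$, then Cauchy's estimates and Taylor's formula give
$$M_f(z,r)\le\max\{|f(w)|:|w_k-z_k|\le r_k\text{ for all }k\}\le(\ell+1)^nM_f(z,r).\tag{4.2}$$
Directly from the definition,
$$M_f(z,r)\le M_f(z,r')\prod_k\max(1,r_k/r_k')^\ell.\tag{4.3}$$
Consequently, when $\ell$ depends only on $n$ and $d$,
$$M_f(w,r)\lesssim M_f(z,r')\quad\text{if } r_k\lesssim r_k'\text{ and }|w_k-z_k|\lesssim r_k'\text{ for all }k.\tag{4.4}$$

**Lemma 4.2.** *If $\kappa(a)<\infty$, then $M_a(z,\delta(z))\lesssim|a(z)|$ on $\mathbb D^n$. In particular, $a$ has no zero in $\mathbb D^n$.*

*Proof.* Let $|w_k-z_k|\le\delta_k(z)/(2+2\kappa)$ for all $k$. On the segment $z+s(w-z)$, $0\le s\le1$, we have $\delta\ge\delta(z)/2$. Thus (4.1) gives $|da/ds|\le n|a|$, and so $|a(w)|\le e^n|a(z)|$. Now apply (4.2) and (4.3). The last assertion holds because $M_a>0$. ∎

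The following one-variable lemma will give the necessity of (4.1).

**Lemma 4.3.** *Let $a$ be a polynomial vector of degree at most $d$ in one variable. Suppose that $g$ is a holomorphic vector on $\mathbb D$ with $a\cdot g=1$ and $|a||g|\le\Gamma$. Then $\kappa(a)\le24\,d\,\Gamma^3$.*

*Proof.* Note that $\Gamma\ge1$. Fix $z\in\mathbb D$ and put
$$f(w)=g(z)\cdot a(w),\qquad F(w)=f(w)\,\bigl(g(w)\cdot a(z)\bigr).$$
Then $F(z)=1$ and $|F|\le\Gamma^2$. By Schwarz's lemma, $|F(w)|\ge1/2$ for $|w-z|\le r$, where $r=(1-|z|)/(4\Gamma^2)$.

The polynomial $f$ therefore has no zero in that disc, and $f(z)=1$. Factoring $f$, we get $|f(w)|\le(1+1/d)^d\le3$ for $|w-z|\le r/d$. For these $w$,
$$\tfrac12\le3\,|g(w)||a(z)|\le3\Gamma\,|a(z)|/|a(w)|.$$
So $|a(w)|\le6\Gamma|a(z)|$, and Cauchy's estimate gives $|a'(z)|\le6\Gamma d\,|a(z)|/r$. ∎

## 5. Feedback Stabilizability in terms of Growth Index

The zero set of the reduced minors does not determine whether the growth index is finite.

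**Example 5.1.** Consider
$$P_q=\frac{(1-z_1)^q}{1-z_1z_2}\quad(q\ge1),\qquad P_*=\frac{z_1-z_2}{(1-z_1)^2}.$$
In each case the reduced minors are the numerator and the denominator, and their only common zero is $(1,1)$. By Theorem 3.1, none of these plants is structurally stabilizable.

For $P_q$ neither minor vanishes in $\mathbb D^2$, so $\kappa\le q$. For $P_*$, at $z_1=z_2=s\in(0,1)$ we have $|\partial_2a|=1$ and $|a|=(1-s)^2$, so $\kappa=\infty$.

By our first main result, every $P_q$ is stabilizable over $\mathcal A$, and $P_*$ is not.

**Theorem 5.2.** *Let $P$ be a causal rational $p\times m$ plant in $n$ variables, with vector of reduced minors $a$. The following statements are equivalent:*

(i) *$P$ is stabilizable over $\mathcal A$.*

(ii) *The slices of $P$ are uniformly stabilizable, that is, $\gamma_1(P)<\infty$.*

(iii) *$\kappa(a)<\infty$.*

(iv) *$P$ has a doubly coprime factorization over $\mathcal A$.*

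(v) *The full-size minor ideal $\mathfrak t$ is principal.*

*When they hold, $P$ has a causal stabilizing controller. If $a$ has degree at most $d$, then*
$$\Bigl(\frac{\kappa(a)}{24d}\Bigr)^{1/(3m)}\le\gamma_1(P)\le\gamma(P)\le K(1+\kappa(a))^K,\tag{5.1}$$
*where $K$ depends only on $n,d,m,p$.*

**Corollary 5.3.** *Stabilizability over $\mathcal A$ is decidable for causal rational plants with algebraic coefficients.*

*Proof.* Statement (iii) says that there is a real $c$ with $(1-|z_k|^2)^2|\partial_ka|^2\le c|a|^2$ on $\mathbb D^n$ for all $k$. This is a first-order sentence over the reals, so Tarski's decision procedure applies. ∎

The proof of Theorem 5.2 rests on three intermediate results. Subsection 5.1 constructs an auxiliary vector. Subsection 5.2 uses it to solve $a\cdot g=1$ with $|a||g|$ bounded. Subsection 5.3 turns $g$ into a controller and a factorization.

### 5.1. Adapted Polydiscs

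**Proposition 5.4.** *Let $a$ have degree at most $d$ and finite growth index. There is a polynomial vector $b'$ such that $b=a\otimes b'$ has no zero in $\mathbb D^n$, has degree at most $\ell=\ell(n,d)$, and has the following property. For each $z\in\mathbb D^n$ there is a positive $n$-tuple $v=v(z)$ with*

(i) $\delta(z)\lesssim v\lesssim1$;

(ii) $M_b(z,v)\lesssim|b(z)|$;

(iii) $\bigl(1+\max_ku_k/v_k\bigr)\,|b(z)|\lesssim M_b(z,u)$ *whenever $0<u_k\le2$ for all $k$.*

Thus $b$ does not grow on the polydisc of radii $v$, but it must grow as soon as any one radius is enlarged, however small the other radii are.

*Proof.* First replace $a$ by $a\otimes(1,z_1,\dots,z_n)$ and $d$ by $d+1$. By (4.2), this preserves the conclusion of Lemma 4.2. The identity $f=\partial_k(z_kf)-z_k\partial_kf$ shows that the new vector also satisfies
$$|a|\lesssim|\partial_ka|\quad\text{on }\mathbb D^n\text{ for every }k.\tag{5.2}$$

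*Construction of $b$.* Let $\mathcal B=\{0,\dots,d\}^n$. Choose a positive rational $n$-tuple $\alpha$ with $\sum\alpha_k\le1/2$ that lies in no proper subspace spanned by elements of $\mathcal B$.

Call a basis $\beta^1,\dots,\beta^n\in\mathcal B$ of $\mathbb R^n$ *admissible* if $\alpha=\sum_{i=1}^n\theta_i\beta^i$ with all $\theta_i>0$. The standard basis is admissible. For an admissible basis put $\beta^0=0$ and $\theta_0=1-\sum_{i\ge1}\theta_i$. Then $\theta_0\ge1/2$, so $\alpha$ is interior to the simplex with vertices $\beta^0,\dots,\beta^n$. There are finitely many admissible bases. Hence there is $c>0$ such that all of them satisfy
$$\max_{0\le i\le n}(\beta^i-\alpha)\cdot s\ge c\max_k|s_k|\qquad(s\in\mathbb R^n).\tag{5.3}$$

Define
$$\mu(w)=\max_{\text{admissible bases}}\ \prod_{i=0}^n|a_{\beta^i}(w)|^{\theta_i}.$$
Since $\sum\theta_i=1$ and $\sum\theta_i\beta^i=\alpha$,
$$\mu(w)\le M_a(w,r)\,r^{-\alpha}\qquad(w\in\mathbb C^n,\ r>0).\tag{5.4}$$

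Choose an integer $L\ge1/c$ such that all the numbers $L\theta_i$ are integers. Let $b$ be the concatenation, over all admissible bases, of the vectors $\bigotimes_{i=0}^na_{\beta^i}^{\otimes L\theta_i}$. Since $L\theta_0\ge1$, we have $b=a\otimes b'$ after reordering the entries. Also
$$\mu^L\le|b|\lesssim\mu^L\quad\text{on }\mathbb C^n.$$

*Construction of $v$.* Fix $z\in\mathbb D^n$. Maximize $\alpha\cdot s$ over $s\in\mathbb R^n$ subject to
$$\beta\cdot s\le\log\frac{|a(z)|}{|a_\beta(z)|}\qquad(\beta\ne0,\ a_\beta(z)\ne0).$$
This linear program is feasible, and (5.2) bounds each $s_k$ from above. So it has a maximizer $s$. Put $v_k=e^{s_k}$. Then $v\lesssim1$ and $M_a(z,v)=|a(z)|$.

By duality, $\alpha$ is a positive combination of linearly independent vectors $\beta$ whose constraints are active. By the choice of $\alpha$, these form an admissible basis. For this basis, $|a_{\beta^i}(z)|v^{\beta^i}=|a(z)|$ for $0\le i\le n$. Together with (5.4), this gives
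$$\mu(z)=|a(z)|\,v^{-\alpha}=M_a(z,v)\,v^{-\alpha}>0.\tag{5.5}$$
In particular $b(z)\neq0$. By (5.3), for every $r>0$,
$$M_a(z,r)\,r^{-\alpha}\ge\mu(z)\max_i\,(r/v)^{\beta^i-\alpha}\ge\mu(z)\max\bigl(1,\max_kr_k/v_k\bigr)^c.\tag{5.6}$$

For $0<r\lesssim1$, define $z^r\in\mathbb D^n$ by $z^r_k=(1-\min(r_k,1))z_k$. Then
$$|z^r_k-z_k|\le r_k,\qquad \max(\delta(z),r)\lesssim\delta(z^r).\tag{5.7}$$

(i) Put $r=\max(\delta(z),v)$ and $w=z^v$. By (5.7), (4.4), Lemma 4.2 and (4.2),
$$M_a(z,r)\lesssim M_a(w,\delta(w))\lesssim|a(w)|\lesssim M_a(z,v)=|a(z)|.$$
Now (5.4) and (5.5) give $(r/v)^\alpha\lesssim1$. Every $r_k/v_k$ is at least $1$, so $r\lesssim v$.

(ii) If $|w_k-z_k|\le v_k$ for all $k$, then
$$\mu(w)\le M_a(w,v)\,v^{-\alpha}\lesssim M_a(z,v)\,v^{-\alpha}=\mu(z).$$
Raise this to the power $L$ and use (4.2).

(iii) Put $w=z^u$ and $v'=v(w)$. By (5.7) and (i) at $w$, we have $u\lesssim v'$. Hence (4.4) and (5.5) at $w$ give
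$$M_a(z,v')\,(v')^{-\alpha}\lesssim M_a(w,v')\,(v')^{-\alpha}=\mu(w).$$
By (5.6) with $r=v'$, it follows that $\mu(z)(1+\max_ku_k/v_k)^c\lesssim\mu(w)$. Raise this to the power $L$, and use $cL\ge1$ and $|b(w)|\lesssim M_b(z,u)$. ∎

### 5.2. Bézout Identity for the Reduced Minors

**Theorem 5.5.** *Let $a$ have degree at most $d$ and finite growth index. Then there is a holomorphic vector $g$ on $\mathbb D^n$ with*
$$a\cdot g=1,\qquad|a||g|\lesssim1.$$

*Proof.* Take $b=a\otimes b'$ from Proposition 5.4. It suffices to find a holomorphic $G$ with $b\cdot G=1$ and $|b||G|\lesssim1$. Indeed, $g_I=\sum_Jb'_JG_{IJ}$ then satisfies $a\cdot g=1$ and $|a||g|\le|b||G|$.

For $z,\zeta\in\mathbb D^n$ put
$$\sigma=\frac{\overline{b(\zeta)}}{|b(\zeta)|^2},\qquad \varphi=\sigma\cdot b(z),\qquad \omega_k=\frac{1-|\zeta_k|^2}{1-z_k\bar\zeta_k},$$
$$h_k=\int_0^1(\partial_kb)(z+s(\zeta-z))\,ds,\qquad\Omega_{jk}=\frac{\partial\sigma}{\partial\bar\zeta_j}\cdot h_k .$$
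The $h_k$ are polynomial in $(z,\zeta)$, and $\sum(\zeta_k-z_k)h_k=b(\zeta)-b(z)$. Also $|\omega_k|\le2$. Put $R=2n^2\ell+2n$, and for $S\subset\{1,\dots,n\}$ define
$$\Psi_S=\sigma\,\varphi^{R-|S|-1}\det(\Omega_{jk})_{j,k\in S}.$$
Write $\bar\partial_{S'}=\prod_{k\in S'}\partial/\partial\bar\zeta_k$.

*Step 1: a pointwise estimate.* Fix $z$. Put $v=v(z)$, $r_k=v_k+|\zeta_k-z_k|$ and $\nu_0=\ell(R+2n)$. We claim that for disjoint $S$ and $S'$,
$$|b(z)|\,|\bar\partial_{S'}\Psi_S|\lesssim\prod_{k=1}^n\frac{v_k}{|\omega_k|^{\nu_0}\,r_k}\ \prod_{k\in S}r_k^{-2}\prod_{k\in S'}r_k^{-1}.\tag{5.8}$$

Let $\tau=\max_kr_k/v_k$ and $\rho=\prod_k(2/|\omega_k|)^\ell$. Both are at least $1$. The numbers $u_k=|1-z_k\bar\zeta_k|$ satisfy
$$|\zeta_k-z_k|\le u_k\le2,\qquad 1\le u_k/\delta_k(\zeta)\le2/|\omega_k|.$$
Apply Proposition 5.4(iii) at $z$, then (4.4) and (4.3), and then Proposition 5.4(i) and (ii) at $\zeta$. This gives
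$$\tau|b(z)|\lesssim M_b(z,u)\lesssim M_b(\zeta,u)\le\rho\,M_b(\zeta,\delta(\zeta))\lesssim\rho\,|b(\zeta)|.\tag{5.9}$$

Put $\Lambda=\rho\,\tau^{n\ell}$. For every $\xi$ on the segment from $z$ to $\zeta$, (4.4), (4.3), Proposition 5.4(ii) and (5.9) give
$$M_b(\xi,r)\lesssim M_b(z,r)\lesssim\tau^{n\ell}|b(z)|\lesssim\Lambda|b(\zeta)|.$$
Therefore $|h_k|\lesssim\Lambda|b(\zeta)|/r_k$ and $|\partial^\beta b(\zeta)|\lesssim\Lambda|b(\zeta)|r^{-\beta}$. Differentiating the quotient that defines $\sigma$, we obtain
$$|\bar\partial^\beta\sigma|\lesssim\Lambda^{|\beta|}\,r^{-\beta}/|b(\zeta)|\qquad(|\beta|\le n).$$

Each term of $\bar\partial_{S'}\Psi_S$ contains $R$ copies of $\sigma$, $R-|S|-1$ copies of $b(z)$, and the vectors $h_k$ with $k\in S$. Each derivative $\partial/\partial\bar\zeta_j$ with $j\in S\cup S'$ occurs once and falls on a copy of $\sigma$. Hence
$$|b(z)|\,|\bar\partial_{S'}\Psi_S|\lesssim\Lambda^{2n}\Bigl(\frac{|b(z)|}{|b(\zeta)|}\Bigr)^{R-|S|}\prod_{k\in S}r_k^{-2}\prod_{k\in S'}r_k^{-1}.$$
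By (5.9), the first two factors together are
$$\lesssim\rho^{R+2n}\,\tau^{2n^2\ell-R+n}=\rho^{R+2n}\,\tau^{-n}.$$
Since $\tau^{-n}\le\prod_kv_k/r_k$, this proves (5.8).

*Step 2: the division formula.* For $z$ in a compact subset of $\mathbb D^n$, (5.9) gives $1/|b(\zeta)|=O(\prod_k\delta_k(\zeta)^{-\ell})$. So each derivative of $\sigma$ grows at most like a power of $\prod_k\delta_k(\zeta)^{-1}$, with an exponent determined by $\ell$ and the order of the derivative.

We can therefore fix an integer $\nu\ge\nu_0$, depending only on $n$ and $d$, with the following property. After multiplication by $\prod_k\omega_k^{\nu-1}$ and extension by zero, all the $\bar\partial_{S'}\Psi_S$ and the form $X_0^R$ below are $C^1$ on $\mathbb C^n$.

Put
$$X_0=1-\nabla\sum_k\frac{(\sigma\cdot h_k)\,d\zeta_k}{2\pi i}=\varphi+\sum_{j,k}\Omega_{jk}\frac{d\bar\zeta_j\wedge d\zeta_k}{2\pi i},$$
$$X_k=1-\nabla\frac{\bar\zeta_k\,d\zeta_k}{2\pi i(1-z_k\bar\zeta_k)}=\omega_k+\frac{d\bar\zeta_k\wedge d\zeta_k}{2\pi i(1-z_k\bar\zeta_k)^2}.$$
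The form $W=X_0^R\wedge X_1^\nu\wedge\dots\wedge X_n^\nu$, extended by zero, satisfies $\nabla W=0$ and $W_{0,0}(z)=1$.

Let $dA$ be area measure divided by $\pi$. Expanding $W_{n,n}$, we see that Proposition 3.3 reads $b(z)\cdot G(z)=1$, where
$$G(z)=\sum_S\frac{R!}{(R-|S|)!}\int_{\mathbb D^n}\Psi_S\prod_{k\in S}\omega_k^\nu\prod_{k\notin S}\frac{\nu\,\omega_k^{\nu-1}}{(1-z_k\bar\zeta_k)^2}\ \prod_kdA(\zeta_k).\tag{5.10}$$
The integrands are holomorphic in $z$ and are bounded for $z$ in compact sets. Thus $G$ is holomorphic.

*Step 3: the bound on $G$.* In one variable, $\partial\omega/\partial\bar\zeta=(z-\zeta)/(1-z\bar\zeta)^2$. The Cauchy–Pompeiu formula for $\omega^\nu f$ therefore gives
$$\int_{\mathbb D}\frac{\nu\,\omega^{\nu-1}}{(1-z\bar\zeta)^2}\,f\,dA=f(z)+\int_{\mathbb D}\frac{\omega^\nu}{\zeta-z}\,\frac{\partial f}{\partial\bar\zeta}\,dA.$$
Apply this in every variable $\zeta_k$ with $k\notin S$. The integral in (5.10) becomes the sum, over all $S'$ disjoint from $S$, of
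$$\int\bar\partial_{S'}\Psi_S\ \prod_{k\in S}\omega_k^\nu\,dA(\zeta_k)\prod_{k\in S'}\frac{\omega_k^\nu\,dA(\zeta_k)}{\zeta_k-z_k},$$
where $\zeta_k=z_k$ for $k\notin S\cup S'$. For these last indices $\omega_k=1$ and $r_k=v_k$.

Multiply by $|b(z)|$ and use (5.8) and $|\omega_k|\le2$. The resulting bound is a product of integrals of the two forms
$$\int_{\mathbb C}\frac{v_k\,dA(\zeta)}{(v_k+|\zeta|)^3}=1,\qquad\int_{\mathbb C}\frac{v_k\,dA(\zeta)}{(v_k+|\zeta|)^2\,|\zeta|}=2.$$
Hence $|b(z)||G(z)|\lesssim1$. ∎

### 5.3. Controllers and Coprime Factorizations

**Proposition 5.6.** *Let $P$ be a causal rational plant with vector of reduced minors $a$. Suppose that $g$ is holomorphic on $\mathbb D^n$, $a\cdot g=1$ and $|a||g|\le\Gamma$.*

(i) *$P$ has a causal stabilizing controller $C$ with $\|\Pi(P,C)\|_\infty\le K\Gamma$, where $K$ depends only on $m$ and $p$. If $g$ is rational, $C$ can be taken rational.*

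(ii) *$P$ has a doubly coprime factorization over $\mathcal A$.*

*Proof.* In the real case, first replace $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$.

(i) We use the adjugate matrices that appear in the proof of [16, Theorem 5.2]. Put
$$B_I=t_0^{-1}\,T\operatorname{adj}(\Delta_IT)\,\Delta_I .$$
By Cramer's rule, every entry of $B_I$ is $0$ or $\pm a_J$ for some $J$. Moreover,
$$B_IT=a_IT,\qquad[E\ \ {-P}]\,B_I=0,\qquad B_IB_J=a_IB_J.\tag{5.11}$$
So $\Pi=\sum_Ig_IB_I$ satisfies (2.1), and its norm is at most a constant multiple of $\Gamma$. Apply Lemma 2.2.

(ii) We transport the graph of $P$ along radii, using a variant of Kato's differential equation [11, §II.4.2]. Put $\Theta=\sum_I\bar a_I|a|^{-2}B_I$. By (5.11),
$$\Pi^2=\Pi,\qquad\Pi\Theta=\Theta,\qquad\Theta\Pi=\Pi .$$
Fix $z\in\mathbb D^n$. Evaluate these matrices at $sz$ for $0\le s\le1$, and denote $d/ds$ by a dot. Differentiating the first two identities gives $\Pi\dot\Pi\Pi=0$ and $\dot\Pi\Theta=(E-\Pi)\dot\Theta$. Hence
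$$\dot\Pi\Pi=(E-\Pi)\,\dot\Theta\,\Pi .$$

The real and imaginary parts of the entries of $\Theta(sz)$ are uniformly bounded rational functions of $s$ of degree at most $2nd$. A nonconstant function of this kind takes each value at most $2nd$ times, so their total variations are uniformly bounded. It follows that $\int_0^1\|\dot\Pi\Pi\|\,ds$ is bounded independently of $z$.

Solve $\dot U=\dot\Pi\Pi\,U$ with $U=E$ at $s=0$. The solution is holomorphic in $z$, and it has real Taylor coefficients if $\Pi$ does. By Gronwall's inequality, $U$ and $U^{-1}$ are uniformly bounded. So its value $U_1$ at $s=1$ lies in $GL_{p+m}(\mathcal A)$, and $U_1(0)=E$.

The matrix $Y=(E-\Pi(sz))\,U\,\Pi(0)$ satisfies $\dot Y=-\dot\Pi Y$ and vanishes at $s=0$. Hence $Y=0$, and $U_1(z)$ maps the graph of $P(0)$ into the range of $\Pi(z)$. Put
$$V=U_1\begin{bmatrix}P(0)&E\\E&0\end{bmatrix}.$$
Its first $m$ columns satisfy $N_0=PD_0$ and $D_0(0)=E$. The last $p$ rows of $V^{-1}$ satisfy $\widetilde DN_0=\widetilde ND_0$ and $\widetilde D(0)=E$. Thus $V$ is a doubly coprime factorization. ∎

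### 5.4. Proof of Theorem 5.2

(i)→(ii). Lemma 2.2 gives $\gamma_1(P)\le\gamma(P)$.

(ii)→(iii). Fix $k$ and $\Gamma>\gamma_1(P)$. The zero set of $a$ has codimension at least two. So the slices in the variable $z_k$ on which $a$ has no zero fill a dense subset of $\mathbb D^n$.

On such a slice choose a stable closed-loop matrix $\Pi$ with $\|\Pi\|_\infty\le\Gamma$. At regular points, the exterior power $\bigwedge^m\Pi$ is a projection onto the line spanned by $a$. Hence $\bigwedge^m\Pi=a\,g^t$ with $g$ holomorphic on the slice, $a\cdot g=1$ and $|a||g|\le\Gamma^m$. By Lemma 4.3, the $k$th inequality in (4.1) holds on the slice with $\kappa=24d\,\Gamma^{3m}$. By continuity it holds on $\mathbb D^n$. This also proves the first inequality in (5.1).

(iii)→(iv). Combine Theorem 5.5 with Proposition 5.6. These also give a causal controller and the last inequality in (5.1).

(iv)→(v). Let $T_0=[N_0^t\ \ D_0^t]^t$. It has a left inverse over $\mathcal A$, so $T=T_0X$ with $X$ over $\mathcal A$. By the Binet–Cauchy formula, the full-size minors of $T_0$ generate $\mathcal A$. Hence $\mathfrak t=(\det X)$.

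(v)→(i). A nonzero principal ideal of the domain $\mathcal A$ is free, so Theorem 3.2 applies. ∎

## 6. Rational Controllers in terms of Generic Branches

The controller obtained from (5.10) need not be rational. In this section $n=2$, and we determine when a rational controller exists. We write $X\asymp Y$ if each of $X$ and $Y$ is at most a constant multiple of the other. The constants may depend on the plant.

The vector $a$ now has finitely many zeros. At a zero $\tau\in\mathbb T^2$ use the coordinates
$$z_1=\tau_1\frac{1+ix}{1-ix},\qquad z_2=\tau_2\frac{1+iy}{1-iy}.$$
The bidisc becomes $\{\operatorname{Im}x>0,\ \operatorname{Im}y>0\}$ and $\tau$ becomes the origin. After clearing denominators, which are units at the origin, we regard $a$ as a polynomial vector in $(x,y)$. Note that $a(0,y)\not\equiv0$.

**Definition 6.1.** Let $\lambda_I$ be indeterminates. The *generic branches* of $a$ at $\tau$ are the Puiseux roots $y=\psi_j(x)$ of positive order of $\sum_I\lambda_Ia_I(x,y)$, counted with multiplicity. Their coefficients lie in an algebraic closure of $\mathbb C(\lambda)$. A coefficient is *moving* if it is not in $\mathbb C$.

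A generic branch is *of even type* if it has the form (3.1), where $c_1<0$, the coefficients $c_2,\dots,c_{2L-1}$ are real numbers, and $c_{2L}$ is either moving or a complex number with negative imaginary part.

**Theorem 6.2.** *For a causal rational plant $P$ in two variables, the following statements are equivalent:*

(i) *$P$ is stabilized over $\mathcal A$ by a rational controller.*

(ii) *There is $Q\in\mathbb C[z_1,z_2]$ with $|Q|\asymp|a|$ on $\mathbb D^2$.*

(iii) *All zeros of $a$ in $\overline{\mathbb D}^2$ lie on $\mathbb T^2$, and all generic branches at these zeros are of even type.*

*When they hold, the rational controller can be taken causal.*

Before the proof we record how the generic branches describe $|a|$. Every generic branch has a moving coefficient. Otherwise all the $a_I$ would vanish along it, and their common zero would not be isolated. Let $q_j$ be the exponent of the first moving coefficient of $\psi_j$, and let $\phi_j$ be the sum of the preceding terms.

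**Lemma 6.3.** *For every Puiseux series $\eta$ over $\mathbb C$ of positive order,*
$$\operatorname{ord}a(x,\eta)=\sum_j\operatorname{ord}(\eta-\psi_j)=\sum_j\min\{\operatorname{ord}(\eta-\phi_j),\,q_j\}.\tag{6.1}$$
*Near the origin, for any consistent choice of the root of $x$,*
$$|a(x,y)|\asymp\prod_j\bigl(|y-\phi_j(x)|+|x|^{q_j}\bigr).\tag{6.2}$$

*Proof.* Since the $\lambda_I$ are independent, $a(x,\eta)$ has the same order as $\sum\lambda_Ia_I(x,\eta)$. By Weierstrass preparation, $\sum\lambda_Ia_I$ is a unit times $\prod(y-\psi_j)$. A moving coefficient cannot be cancelled by $\eta$. This proves (6.1).

Substitute $x=s^N$, where $N$ is a common denominator of the exponents. By (6.1), the vectors $a$ and $\bigotimes_j(y-\phi_j,\,x^{q_j})$ have the same order along every arc in the $(s,y)$-plane that is not contained in $s=0$. On $s=0$, the order in $y$ of each vector is the number of branches. Proposition 3.4(i) now gives (6.2). ∎

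**Lemma 6.4.** *Suppose that $|Q|\asymp|a||b|$ on $\mathbb D^2$, where $Q$ is a polynomial and $b$ is a polynomial vector with finitely many zeros. Then statement (iii) of Theorem 6.2 holds.*

*Proof.* By continuity the estimate holds on $\overline{\mathbb D}^2$, so $Q$ has finitely many zeros there. A holomorphic function of two variables has no isolated zeros, so none lies in $\mathbb D^2$. By Hurwitz's theorem, none lies in $\mathbb T\times\mathbb D$ or $\mathbb D\times\mathbb T$. This proves the first assertion of (iii).

Fix a zero $\tau\in\mathbb T^2$ of $a$. Let $\chi_i$ be the Puiseux roots of $Q$ through the origin. Proposition 3.5 applies to them. Let $\psi_j$ now run through the generic branches of both $a$ and $b$.

Let $\mathcal U$ be the set of finite Puiseux sums over $\mathbb C$ with positive exponents whose first nonreal coefficient, if there is one, has positive imaginary part. For $\eta\in\mathcal U$ and small $x>0$, the point $(x,\eta(x))$ lies in the closed bidisc. So (6.1) gives
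$$\sum_i\operatorname{ord}(\eta-\chi_i)=\sum_j\operatorname{ord}(\eta-\psi_j).$$
Apply this to $\eta+ux^r\in\mathcal U$, where $r>0$ is rational and $u$ is a generic point of the upper half-plane. We obtain
$$\sum_i\min\{\operatorname{ord}(\eta-\chi_i),r\}=\sum_j\min\{\operatorname{ord}(\eta-\psi_j),r\}.$$
Comparing slopes in $r$ shows that
$$\{\operatorname{ord}(\eta-\chi_i)\}_i=\{\operatorname{ord}(\eta-\psi_j)\}_j\quad\text{as multisets, for every }\eta\in\mathcal U.\tag{6.3}$$

Write a generic branch of $a$ as $\eta+cx^r+\cdots$, where $c$ is its first coefficient that is not a real number. In either family, count the members $\xi$ that begin with $\eta$ and continue with a coefficient outside $\mathbb R$ at $x^r$. Their number is
$$\#\{\xi:\operatorname{ord}(\eta-\xi)\ge r\}-\sum_{u\in\mathbb R}\#\{\xi:\operatorname{ord}(\eta+ux^r-\xi)>r\}.$$
By (6.3) it is the same for both families, so some $\chi_i$ begins in this way. Proposition 3.5 shows that $r=2L$ and that $\eta$ has the required form.

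Finally, suppose that $c\in\mathbb C$ and $\operatorname{Im}c>0$. Then $\eta+cx^r\in\mathcal U$, so by (6.3) some $\chi_i$ begins with $\eta+cx^r$. This contradicts Proposition 3.5. Hence the branch is of even type. ∎

*Proof of Theorem 6.2.*

(ii)→(iii). Apply Lemma 6.4 with $b=1$.

(i)→(iii). For a rational stabilizing controller $C$, we have $\bigwedge^m\Pi(P,C)=a\,g^t$ with $g$ rational, $a\cdot g=1$ and $|a||g|\asymp1$. Write $g=b/Q$, where $Q$ and the entries of $b$ together have no common factor. Since $a\cdot b=Q$, the entries of $b$ alone have no common factor. So $b$ has finitely many zeros, and Lemma 6.4 applies.

(iii)→(ii). We first work near one zero $\tau$. Let $2L_j$ be the even exponent belonging to $\psi_j$ in Definition 6.1, so that $2L_j\le q_j$. Put
$$\chi_j=\begin{cases}\phi_j-ix^{2L_j}&\text{if }q_j=2L_j,\\ \phi_j&\text{if }q_j>2L_j.\end{cases}$$
A change of the root of $x$ permutes the $\chi_j$. Hence $F_\tau=\prod_j(y-\chi_j)$ is a polynomial in $(x,y)$. By (6.2), $|F_\tau|=O(|a|)$ in a full neighborhood of $\tau$.

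Each $\chi_j$ has the form described in Proposition 3.5. For small $x$ with $\operatorname{Im}x\ge0$, its real terms have imaginary part $(c_1+o(1))\operatorname{Im}x$. Its remaining terms have imaginary part $(\operatorname{Im}c_{2L_j}+o(1))|x|^{2L_j}+o(\operatorname{Im}x)$. So there is $c>0$ such that, in the closed bidisc near $\tau$,
$$|y-\chi_j|\ge-\operatorname{Im}\chi_j\ge c|x|^{2L_j}\ge c|x|^{q_j}.$$
With (6.2), this gives $|F_\tau|\asymp|a|$ there.

Next we join the local functions. Choose small disjoint closed balls around the zeros $\tau$ on which these estimates hold. In its ball, $F_\tau$ vanishes at no point of $\overline{\mathbb D}^2$ other than $\tau$. Take an open bidisc $\mathcal O\supset\overline{\mathbb D}^2$ so small that it contains no further zero of $a$, and no zero of any $F_\tau$ on the boundary of its ball.

The zero divisors of the $F_\tau$ in their balls then define a divisor on $\mathcal O$. The second Cousin problem is solvable on a bidisc, so this is the divisor of a holomorphic function $\Phi$. We have $|\Phi|\asymp|a|$ on $\overline{\mathbb D}^2$, and $|\Phi|=O(|a|)$ locally in $\mathcal O$.

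At each $\tau$, the local ideal generated by the $a_I$ contains a power of the maximal ideal. By interpolation, there is a polynomial $Q_0$ such that $\Phi-Q_0$ lies in all these local ideals. By Cartan's Theorem B, $\Phi=Q_0+a\cdot h$ with $h$ holomorphic on $\mathcal O$. Replace $h$ by a Taylor polynomial of sufficiently high order. This gives a polynomial $Q$ with $|Q|\asymp|a|$ on $\overline{\mathbb D}^2$, which proves (ii). It also satisfies $|Q|=O(|a|)$ near each $\tau$.

(iii)→(i). Take the polynomial $Q$ just constructed. Every remaining zero $w$ of $a$ has a coordinate with $|w_k|>1$. Multiply $Q$ by a high power of $z_k-w_k$ for each such zero. Then $|Q|\asymp|a|$ still holds on $\overline{\mathbb D}^2$, and $|Q|=O(|a|)$ near every point of $\mathbb C^2$.

Proposition 3.4(ii) gives $1=\sum_{j\ge1}e_j/Q^j$, where $e_j$ is a form of degree $j$ in the $a_I$ with polynomial coefficients. Thus
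$$1=\sum_I\frac{a_I}{Q}\,f_I,$$
where each $f_I$ is a polynomial in $z$ and in the bounded functions $a_J/Q$. The rational vector $g=(f_I/Q)$ is holomorphic on $\mathbb D^2$, satisfies $a\cdot g=1$, and has $|a||g|$ bounded. Proposition 5.6(i) gives a causal rational stabilizing controller. ∎

**Example 6.5.** Return to $P_q=(1-z_1)^q/(1-z_1z_2)$. At $\tau=(1,1)$ its reduced minors are $x^q$ and $x+y$, up to units. There is one generic branch,
$$y=-x+c\,x^q+\cdots,$$
and $c$ is moving. It is of even type exactly when $q$ is even. So for odd $q$ the plant is stabilizable, but all its stabilizing controllers are irrational. This cannot happen in one variable, where every causal rational plant has a rational stabilizing controller.

## 7. Concluding Remarks

For a causal rational plant, the full-size minor ideal over $H^\infty(\mathbb D^n)$ is projective exactly when the reduced minors have finite growth index, and it is then principal (Theorem 5.2). In two variables, finitely many Puiseux coefficients decide whether a rational controller exists (Theorem 6.2).

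Both results concern finite $\ell^2$-gain. We have not characterized BIBO stabilizability, nor the existence of rational controllers for $n\ge3$.

## References

1. V. Anantharam, On stabilization and the existence of coprime factorizations, *IEEE Trans. Automat. Control* 30 (1985).
2. M. Andersson, Integral representation with weights I, *Math. Ann.* 326 (2003).
3. J. A. Ball and S. ter Horst, Robust control, multidimensional systems and multivariable Nevanlinna–Pick interpolation, arXiv:0906.3363.
4. B. Berndtsson, A formula for interpolation and division in $\mathbb C^n$, *Math. Ann.* 263 (1983).
5. K. Bickel, G. Knese, J. E. Pascoe and A. Sola, Local theory of stable polynomials and bounded rational functions of several variables, *Ann. Polon. Math.* 133 (2024).
6. K. Bickel, G. Knese, J. E. Pascoe and A. Sola, Stable polynomials and admissible numerators in product domains, arXiv:2406.13014.
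7. D. Catlin, Estimates of invariant metrics on pseudoconvex domains of dimension two, *Math. Z.* 200 (1989).
8. T. T. Georgiou and M. C. Smith, Optimal robustness in the gap metric, *IEEE Trans. Automat. Control* 35 (1990).
9. D. Goodman, Some stability properties of two-dimensional linear shift-invariant digital filters, *IEEE Trans. Circuits Syst.* 24 (1977).
10. J. P. Guiver and N. K. Bose, Causal and weakly causal 2-D filters with applications in stabilization, in *Multidimensional Systems Theory*, Reidel, 1985.
11. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.
12. G. Knese, Integrability and regularity of rational functions, *Proc. London Math. Soc.* 111 (2015).
13. J. Kollár, Bounded meromorphic functions on the complex 2-disc, *Period. Math. Hungar.* 88 (2024).
14. M. Lejeune-Jalabert and B. Teissier, Clôture intégrale des idéaux et équisingularité, *Ann. Fac. Sci. Toulouse Math.* 17 (2008).
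15. Z. Lin, Feedback stabilizability of MIMO $n$-D linear systems, *Multidimens. Syst. Signal Process.* 9 (1998).
16. K. Mori, Elementary factors and reduced minors for linear systems over commutative rings, arXiv:math/0003064.
17. K. Mori and K. Abe, Feedback stabilization over commutative rings: further study of the coordinate-free approach, arXiv:math/9902124.
18. W. Pan, Z. Wang and J. Yu, Two-generator corona counterexamples on products of domains with $C^2$ boundary, arXiv:2612.51175.
19. A. Quadrat, A lattice approach to analysis and synthesis problems, *Math. Control Signals Systems* 18 (2006).
20. M. C. Smith, On stabilization and the existence of coprime factorizations, *IEEE Trans. Automat. Control* 34 (1989).
21. V. R. Sule, Feedback stabilization over commutative rings: the matrix case, *SIAM J. Control Optim.* 32 (1994).
22. S. Treil and B. D. Wick, Analytic projections, the corona problem and geometry of holomorphic vector bundles, *J. Amer. Math. Soc.* 22 (2009).
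23. M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.
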